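# A Short Proof of the Approximation Guarantee for Discrete Optimization with Entropic Value-at-Risk

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider minimizing the distributionally robust Entropic Value-at-Risk of a 0–1 problem whose costs are independent, bounded and nonnegative in worst-case mean. Long and Qi showed that one nominal problem per break point gives a $(1+\beta)$-approximation, provided the break points enclose an optimal risk parameter and interpolate the cost functions within a factor $1+\beta$. We derive this guarantee from one averaging inequality, without using any analytic property of the cost functions. We also recover their exact reformulation and, for positive worst-case means, their bound for evenly spaced break points. A second short argument dispenses with both conditions on the break points and needs at most $3+1/\beta+\log_{1+\beta}n$ nominal problems for $n$ variables.

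*Keywords:* robust optimization; discrete optimization; Entropic Value-at-Risk.

## 1. Introduction

A robust discrete problem is most useful when an algorithm for its deterministic version can solve it. Bertsimas and Sim [2] obtain such a reduction for budgeted uncertainty. Long and Qi [1] obtain an approximate one for the Entropic Value-at-Risk (EVaR), a criterion that originates with Nemirovski and Shapiro [3] and is developed as a risk measure by Ahmadi-Javid [4]. By the main theorem of [1] we mean its Propositions 1–3, which give the reduction and the guarantee, together with its Proposition 5, which bounds the number of nominal problems. Our aim is a simpler proof of all of these.

The proof in [1] begins with the shape of certain cost functions $C_i$. Convexity comes from Hölder's inequality, while monotonicity and the limit at infinity are quoted from the literature. Convexity is then used to identify the active linear segment and to bound the approximate problem from below. For Markov decision processes, Hau et al. [5] instead round the risk parameter using monotonicity; see also Marthe et al. [6]. This gives an additive error proportional to the spacing of the grid. It does not yield the guarantee of [1], whose hypothesis permits wide spacing. Nikolova [7] and Poss [8] give approximation schemes for the mean–standard deviation objective, which corresponds to normal costs.

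We observe that the guarantee does not depend on the shape of the $C_i$ at all. Every value the algorithm computes is a value of the original objective, so the lower bound is automatic. The upper bound follows by averaging two neighboring values. Shape matters only for the supplementary statements, and the properties needed there can be read off a single convex set. Propositions 1–4 below contain the main theorem of [1], with the same constants and no extra assumptions.

Proposition 5 is an addition that we have not seen elsewhere. Under the same assumptions on the costs, it gives a complete scheme without interpolation or subgradients, and its number of nominal problems is bounded in terms of $n$ and $\beta$ alone.

Section 2 sets up the model, Section 3 gives the guarantee, and Section 4 treats the break points. All proofs are in the Appendix, and none relies on a cited result.

**Notations:** Boldface letters are vectors, a prime is a transpose, and a tilde marks a random quantity. The index $i$ runs over $1,\ldots,n$.

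## 2. Model

Let $\mathcal X\subseteq\{0,1\}^n$ be nonempty. A *nominal problem* is $\min_{\boldsymbol x\in\mathcal X}\boldsymbol c'\boldsymbol x$ for a given vector $\boldsymbol c$. Fix $\epsilon\in(0,1)$ and put $L=-\ln\epsilon>0$.

**Definition 1.** *For an ambiguity set $\mathcal P$,*

$$\mathrm{EVaR}_{1-\epsilon}(\tilde z)=\inf_{\alpha>0}\Big\{\alpha\ln\sup_{\mathbb P\in\mathcal P}\mathrm E_{\mathbb P}\big[e^{\tilde z/\alpha}\big]+L\alpha\Big\}.$$

The problem is to approximate

$$Z^*_\epsilon=\min_{\boldsymbol x\in\mathcal X}\mathrm{EVaR}_{1-\epsilon}(\tilde{\boldsymbol c}'\boldsymbol x).$$

As in [1], we assume throughout that the costs are independent, with $\mathcal P=\mathcal P_1\times\cdots\times\mathcal P_n$, and that $\bar\mu_i:=\sup_{\mathbb P\in\mathcal P_i}\mathrm E_{\mathbb P}[\tilde c_i]\ge0$. The costs in [1] are bounded. We require only that they be integrable and that

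$$C_i(\alpha)=\alpha\ln\sup_{\mathbb P\in\mathcal P_i}\mathrm E_{\mathbb P}\big[e^{\tilde c_i/\alpha}\big]$$

be finite for all $\alpha>0$. This also covers normal costs. We measure effort by the number of nominal problems, and treat evaluations of $C_i$ and univariate convex minimizations as exact.

## 3. Solution procedure

Define

$$F(\boldsymbol x,\alpha)=\sum_i C_i(\alpha)x_i+L\alpha,\qquad U(\alpha)=\min_{\boldsymbol x\in\mathcal X}F(\boldsymbol x,\alpha).$$

One nominal problem evaluates $U(\alpha)$. We start from the same factorization as [1].

**Proposition 1.** *For every $\boldsymbol x\in\{0,1\}^n$, we have $\mathrm{EVaR}_{1-\epsilon}(\tilde{\boldsymbol c}'\boldsymbol x)=\inf_{\alpha>0}F(\boldsymbol x,\alpha)$. Hence $Z^*_\epsilon=\inf_{\alpha>0}U(\alpha)$.*

Take break points $\alpha_{\min}=\alpha_1<\cdots<\alpha_{m+1}=\alpha_{\max}$, where $m\ge1$, and write $I=[\alpha_{\min},\alpha_{\max}]$. Let $\hat C_{ij}$ be the affine function that agrees with $C_i$ at $\alpha_j$ and $\alpha_{j+1}$, and let $\hat C_i=\max_{j=1,\ldots,m}\hat C_{ij}$. The approximate problem of [1] is

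$$\hat Z^*_\epsilon=\min_{\boldsymbol x\in\mathcal X,\ \alpha\in I}\hat F(\boldsymbol x,\alpha),\qquad \hat F(\boldsymbol x,\alpha)=\sum_i\hat C_i(\alpha)x_i+L\alpha.$$

**Proposition 2 (the guarantee).** *Let $\beta>0$. Suppose that $\inf_{\alpha\in I}U(\alpha)=Z^*_\epsilon$, as holds when $I$ contains an optimal $\alpha$, and that*

$$\hat C_i(\alpha)\le(1+\beta)C_i(\alpha)\qquad\text{for all } i \text{ and all }\alpha\in I. \tag{1}$$

*Then*

$$Z^*_\epsilon\ \le\ \min_{k=1,\ldots,m+1}U(\alpha_k)\ \le\ \hat Z^*_\epsilon\ \le\ (1+\beta)Z^*_\epsilon.$$

By Proposition 1, a nominal solution attaining $\min_kU(\alpha_k)$ therefore has EVaR at most $(1+\beta)Z^*_\epsilon$. The proof of Proposition 2 works for arbitrary real functions $C_i$, with $Z^*_\epsilon$ read as $\inf U$.

The next statement, which the guarantee does not use, shows that the middle inequality is an equality.

**Proposition 3.** *(a) Each $C_i$ is convex, nonincreasing and at least $\bar\mu_i$. For bounded costs, $C_i(\alpha)\to\bar\mu_i$ as $\alpha\to\infty$.*

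*(b) For any break points, $\hat Z^*_\epsilon=\min_{k=1,\ldots,m+1}U(\alpha_k)$.*

**Remark 1** Break points are positive, except that for bounded costs we allow $\alpha_{\min}=0$, as [1] does. We then set $C_i(0)=\lim_{\alpha\downarrow0}C_i(\alpha)$, which exists because $C_i$ is monotone and bounded. The inequality $\mathrm{EVaR}_{1-\epsilon}(\tilde{\boldsymbol c}'\boldsymbol x)\le F(\boldsymbol x,\alpha)$ and Proposition 3(a) extend to $\alpha=0$ by taking limits, so the proofs apply unchanged.

**Remark 2** The averaging step is a form of the fact, also used in [1], that an affine function on an interval is smallest at an endpoint. The saving comes from applying it directly to the computed values. The convex set behind Proposition 3(a) is the acceptance set of the entropic risk measure, in the sense of Föllmer and Schied [9]. Aumann and Serrano [10] use convexity of the exponential in the same way to prove subadditivity of their riskiness index.

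## 4. Selecting break points

We first recover the two bounds of [1] on the number of segments that suffice for (1). The slope estimate behind the first is theirs.

**Proposition 4.** *Let $\beta>0$. Suppose that $\bar\mu_i>0$ and that $s_i$ is a subgradient of $C_i$ at $\alpha_{\min}$, for every $i$. Evenly spaced break points satisfy (1) whenever*

$$m\ge\max_i\frac{s_i(\alpha_{\min}-\alpha_{\max})}{\beta\bar\mu_i}.$$

Positivity of $\bar\mu_i$ is needed in [1] as well, since the same quotient appears there.

**Corollary 1.** *Let $\tilde c_i$ be normal with mean $\mu_i\ge0$ and variance $\sigma_i^2$, and put $q=(\sqrt{1+\beta}+\sqrt\beta)^2$ for $\beta>0$. Positive break points with $\alpha_{j+1}\le q\alpha_j$ for all $j$ satisfy (1). Thus $\lceil\log_q(\alpha_{\max}/\alpha_{\min})\rceil$ segments suffice.*

Both bounds depend on the data, and both presuppose an interval containing an optimal $\alpha$. The following procedure avoids these requirements.

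**Algorithm without Interpolation**

**Initialization:** Compute $r_i=\inf_{\alpha>0}\{C_i(\alpha)+L\alpha\}$ and $R=\min_{\boldsymbol x\in\mathcal X}\boldsymbol r'\boldsymbol x$. If $R=0$, return a minimizer. Otherwise set $k=0$ and $\alpha_0=0$.

**repeat**

1. Set $\alpha_{k+1}=\alpha_k+\beta\max\{\alpha_k,\ R/(nL)\}$ and increase $k$ by one.
2. Evaluate $U(\alpha_k)$.

**until** $L\alpha_k>R$.

**Output:** the nominal solution that gave the smallest value in Step 2.

**Proposition 5.** *Under the assumptions of Section 2, for every $\beta>0$ the algorithm solves at most $3+1/\beta+\log_{1+\beta}n$ nominal problems and returns $\boldsymbol x\in\mathcal X$ with*

$$\mathrm{EVaR}_{1-\epsilon}(\tilde{\boldsymbol c}'\boldsymbol x)\le(1+\beta)Z^*_\epsilon.$$

**Remark 3** The rounding step in the proof is that of Hau et al. [5]. Fixing the scale by a crude factor-$n$ estimate is a standard device; see, for example, Lorenz and Raz [11]. Here the individual risks $r_i$ supply that estimate with one nominal problem. Proposition 5 complements Proposition 2, which can need fewer points: for normal costs and a fixed interval, the count in Corollary 1 grows only as $\beta^{-1/2}$ when $\beta\downarrow0$.

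## Reference

[1] D. Z. Long, J. Qi, Distributionally robust discrete optimization with Entropic Value-at-Risk, Optimization Online, preprint 4344 (2014).

[2] D. Bertsimas, M. Sim, Robust discrete optimization and network flows, Mathematical Programming 98 (2003) 49–71.

[3] A. Nemirovski, A. Shapiro, Convex approximations of chance constrained programs, SIAM Journal on Optimization 17 (4) (2006) 969–996.

[4] A. Ahmadi-Javid, Entropic Value-at-Risk: A new coherent risk measure, Journal of Optimization Theory and Applications 155 (3) (2012) 1105–1123.

[5] J. L. Hau, M. Petrik, M. Ghavamzadeh, R. Russel, RASR: Risk-averse soft-robust MDPs with EVaR and entropic risk, arXiv:2209.04067 (2022).

[6] A. Marthe, S. Bounan, A. Garivier, C. Vernade, Efficient risk-sensitive planning via entropic risk measures, arXiv:2502.20423 (2025).

[7] E. Nikolova, Approximation algorithms for reliable stochastic combinatorial optimization, in: APPROX/RANDOM 2010, Springer, 338–351.

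[8] M. Poss, Robust combinatorial optimization with knapsack uncertainty, Discrete Optimization 27 (2018) 88–102.

[9] H. Föllmer, A. Schied, Convex measures of risk and trading constraints, Finance and Stochastics 6 (4) (2002) 429–447.

[10] R. J. Aumann, R. Serrano, An economic index of riskiness, Journal of Political Economy 116 (5) (2008) 810–836.

[11] D. H. Lorenz, D. Raz, A simple efficient approximation scheme for the restricted shortest path problem, Operations Research Letters 28 (5) (2001) 213–219.

## Appendix

**Proof of Proposition 1**

By independence, $\mathrm E_{\mathbb P}[e^{\tilde{\boldsymbol c}'\boldsymbol x/\alpha}]=\prod_{i:x_i=1}\mathrm E_{\mathbb P_i}[e^{\tilde c_i/\alpha}]$. The factors are positive and the $\mathbb P_i$ vary separately, so the supremum is $\prod_{i:x_i=1}e^{C_i(\alpha)/\alpha}$. Substitute this into Definition 1. □

**Proof of Proposition 2**

The first inequality holds because $Z^*_\epsilon=\inf U$. For the others, take $\boldsymbol x\in\mathcal X$ and $\alpha\in I$, and write $\alpha=\lambda\alpha_j+(1-\lambda)\alpha_{j+1}$ with $\lambda\in[0,1]$. By definition, $\lambda C_i(\alpha_j)+(1-\lambda)C_i(\alpha_{j+1})=\hat C_{ij}(\alpha)\le\hat C_i(\alpha)$. Therefore

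$$\min_kU(\alpha_k)\ \le\ \lambda F(\boldsymbol x,\alpha_j)+(1-\lambda)F(\boldsymbol x,\alpha_{j+1})\ \le\ \hat F(\boldsymbol x,\alpha)\ \le\ (1+\beta)F(\boldsymbol x,\alpha), \tag{2}$$

where the last step uses (1) and $L\alpha\ge0$. Take the infimum over $\boldsymbol x\in\mathcal X$ and $\alpha\in I$. □

**Proof of Proposition 3**

(a) Let $\mathcal A$ be the set of affine functions $\tilde z$ of $\tilde c_i$ such that $\mathrm E_{\mathbb P}[e^{\tilde z}]\le1$ for all $\mathbb P\in\mathcal P_i$. It contains $0$, and it is convex because the exponential is. For $\alpha>0$, the definition of $C_i$ says

$$C_i(\alpha)\le t\iff\tilde c_i-t\in\alpha\mathcal A.$$

For $0<a\le b$ we have $a\mathcal A\subseteq b\mathcal A$, so $C_i$ is nonincreasing. For $\lambda\in[0,1]$,

$$\tilde c_i-\lambda C_i(a)-(1-\lambda)C_i(b)\ \in\ \lambda a\mathcal A+(1-\lambda)b\mathcal A=\big(\lambda a+(1-\lambda)b\big)\mathcal A,$$

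so $C_i$ is convex. Since $z\le e^z-1$, every member of $\mathcal A$ has nonpositive mean under each $\mathbb P\in\mathcal P_i$. Applied to $(\tilde c_i-C_i(\alpha))/\alpha$, this gives $C_i(\alpha)\ge\bar\mu_i$.

If $|\tilde c_i|\le B\le\alpha$, then $e^u\le1+u+u^2$ for $|u|\le1$ and $\ln v\le v-1$ give $C_i(\alpha)\le\bar\mu_i+B^2/\alpha$. This proves the limit, which is not used elsewhere.

(b) A convex function lies on or above a secant line outside the interval that defines the line. Thus

$$\hat C_{ij}(\alpha)\le C_i(\alpha)\qquad\text{for }\alpha\in I\setminus(\alpha_j,\alpha_{j+1}). \tag{3}$$

In particular $\hat C_i(\alpha_k)\le C_i(\alpha_k)$ for every $k$, so $\hat Z^*_\epsilon\le\min_kU(\alpha_k)$. The first two steps of (2), which use neither hypothesis of Proposition 2, give the reverse inequality. □

**Proof of Proposition 4**

Let $h=(\alpha_{\max}-\alpha_{\min})/m$. For $\alpha\in[\alpha_j,\alpha_{j+1}]$,

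$$\hat C_{ij}(\alpha)-C_i(\alpha)\le C_i(\alpha_j)-C_i(\alpha_{j+1})\le C_i(\alpha_1)-C_i(\alpha_2)\le-s_ih\le\beta\bar\mu_i.$$

The steps use, in order, monotonicity, convexity, the subgradient inequality and the bound on $m$. For all other $\alpha\in I$ the left side is nonpositive by (3). Since $0<\bar\mu_i\le C_i(\alpha)$, maximizing over $j$ gives (1). □

**Proof of Corollary 1**

Here $C_i(\alpha)=\mu_i+\sigma_i^2/(2\alpha)$ with $\mu_i\ge0$, so it suffices to treat the function $1/\alpha$. If $a<b\le qa$, its secant line through $a$ and $b$ satisfies, for every $\alpha>0$,

$$\frac{a+b-\alpha}{ab}\le\frac{(a+b)^2}{4ab}\cdot\frac1\alpha\le\frac{(\sqrt q+1/\sqrt q)^2}{4\alpha}=\frac{1+\beta}{\alpha}.$$

The first step is $\alpha(a+b-\alpha)\le(a+b)^2/4$, and the last uses $1/\sqrt q=\sqrt{1+\beta}-\sqrt\beta$. □

**Proof of Proposition 5**

Besides Proposition 1, we use only that the $C_i$ are nonnegative and nonincreasing. Let $\boldsymbol y\in\mathcal X$ attain $R$. We claim that

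$$0\le R/n\le Z^*_\epsilon\le\mathrm{EVaR}_{1-\epsilon}(\tilde{\boldsymbol c}'\boldsymbol y)\le R. \tag{4}$$

For every $\boldsymbol x\in\mathcal X$, $\alpha>0$ and $i$, nonnegativity gives $0\le r_ix_i\le F(\boldsymbol x,\alpha)$. Summing over $i$ and taking the infimum yields $0\le R\le nZ^*_\epsilon$. The last inequality of (4) is trivial if $\boldsymbol y=\boldsymbol 0$. Otherwise choose any $a_i>0$ and put $a=\sum_ia_iy_i$. Monotonicity gives

$$F(\boldsymbol y,a)\le\sum_i\big(C_i(a_i)+La_i\big)y_i,$$

and the infimum of the right side over the $a_i$ is $R$. This proves (4). If $R=0$, it shows that $\boldsymbol y$ is optimal, so assume $R>0$.

After $\lfloor1/\beta\rfloor+1$ steps the recursion gives $L\alpha_k>R/n$, and each further step multiplies $\alpha_k$ by $1+\beta$. The loop therefore ends at an index $K\le\lfloor1/\beta\rfloor+1+\lceil\log_{1+\beta}n\rceil$. Adding the nominal problem for $R$ gives the stated count.

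For $\alpha>\alpha_K$ we have $U(\alpha)\ge L\alpha_K>R\ge Z^*_\epsilon$, so $Z^*_\epsilon$ is the infimum of $U$ over $(0,\alpha_K]$. Any $\alpha$ in this range lies in some $(\alpha_k,\alpha_{k+1}]$ with $0\le k<K$, and $U(\alpha)\ge\max\{L\alpha_k,R/n\}$ by nonnegativity and (4). Rounding $\alpha$ up increases no $C_i$, so

$$U(\alpha_{k+1})\le U(\alpha)+L(\alpha_{k+1}-\alpha_k)=U(\alpha)+\beta\max\{L\alpha_k,R/n\}\le(1+\beta)U(\alpha).$$

Taking the infimum over $\alpha$ gives $\min_{k=1,\ldots,K}U(\alpha_k)\le(1+\beta)Z^*_\epsilon$. By Proposition 1, the EVaR of the output is at most this minimum. □
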